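# *SA-Solver* Revisited: A Short Proof of Strong Convergence by Comparison with the Diffusion ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

*SA-Solver*, due to Xue et al., is a stochastic Adams method for sampling diffusion models with an adjustable noise scale $\tau(t)$. Its main guarantee is a strong error of $O(\sup|\tau|\,h+h^s)$ for the $s$-step predictor and $O(\sup|\tau|\,h+h^{\hat s+1})$ for the $\hat s$-step corrector. The original proof expands the local error order by order and then invokes a mean-square stability theorem for stochastic multistep methods. We give a short, self-contained proof that needs neither step. The model output along the SDE equals its value along the diffusion ODE, which is smooth in time, plus an Itô process with coefficients of size $\sup|\tau|$. The first part gives the deterministic order. The accumulated quadrature error of the second is a single stochastic integral with an $O(h)$ kernel. The proof allows all orders, variable steps and any bounded measurable $\tau$.

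## 1 Introduction

A diffusion model generates data by integrating a reverse-time SDE or the associated probability flow ODE [2]. Xue et al. [1] work with a family of SDEs indexed by a noise scale $\tau(t)$, in which $\tau\equiv0$ is the ODE. They discretize it by an exponentially weighted Adams method. Their Theorems 5.1 and 5.2 bound the strong error by
$$O(\varepsilon h+h^p),\qquad \varepsilon=\sup_t|\tau(t)|,$$
where $h$ is the largest step and $p$ is the number of interpolation nodes. The bound is uniform as $\varepsilon\to0$, so it describes the passage from order one for the SDE to order $p$ for the ODE.

A proof has to overcome two obstacles. First, the interpolated function is as rough as Brownian motion, so the classical interpolation bound does not apply. For this reason [1] applies Itô's formula $p$ times and sorts the resulting multiple integrals. Second, the local errors have size $\varepsilon h^{3/2}$, and adding their norms gives only $\varepsilon h^{1/2}$. The missing half order is recovered from a stability theorem of Buckwar and Winkler [3].

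Our argument avoids both obstacles in three steps.

1. We subtract the model output along the ODE. This part is smooth, and Taylor's theorem gives $h^p$.
2. What remains already carries a factor $\varepsilon$, so it is enough that the quadrature is exact on constants. We sum the local errors before taking norms, and the Itô isometry gives $\varepsilon h$.
3. The ordinary discrete Gronwall inequality turns the quadrature bound into a bound for the solver.

## 2 Related Works

**Multistep methods for SDEs.** Stochastic Adams methods were studied in [6, 7]. Error bounds that track both the step size and a small noise parameter go back to Milstein and Tretyakov [8]. Buckwar and Winkler [3, 4] developed them for multistep schemes, and Sickenberger [5] treated variable steps. The proof in [1] follows [3, 4]. It is the only earlier proof of the full statement that we know.

**Strong error of diffusion samplers.** Pfarr et al. [9] analyze one-step schemes through Itô–Taylor theory. Jiao et al. [10] prove matching first-order upper and lower bounds for the one- and two-step SDE-DPM-Solver++. Those bounds concern $\tau\equiv1$, where the term $h^p$ is not visible.

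**Ideas we borrow.** Comparing a small-noise SDE with its noiseless limit is classical [11]. Anderson, Higham and Sun [12] use such a comparison for Euler schemes. Kloeden and Rosa [13] obtain order one for Euler's method on random ODEs by summing local errors first and exchanging the order of integration. Our second step is that device, written with the Peano kernel of a quadrature rule [14]. Our contribution is to combine these ideas so that high-order accuracy is needed only along the ODE and stochastic calculus only at first order.

## 3 Preliminary

We let $t\in[0,T]$ increase in the direction of sampling, so our $t$ is $T-t$ in [1]. Let $\alpha_t,\sigma_t$ be the noise schedule, $\lambda_t=\log(\alpha_t/\sigma_t)$ the log-SNR, and $f=x_\theta:\mathbb R^d\times[0,T]\to\mathbb R^d$ the data prediction model. The variance controlled SDE [1, Eq. (9)] is
$$dX_t=\big[v(X_t,t)+\tau^2(t)\,u(X_t,t)\big]dt+\tau(t)g(t)\,dW_t, \tag{1}$$
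where $W$ is a standard Brownian motion and
$$v=\frac{\dot\sigma}{\sigma}x+\dot\lambda\alpha f,\qquad u=\dot\lambda(\alpha f-x),\qquad g=\sigma\sqrt{2\dot\lambda}.$$
Equation (1) keeps its form under a smooth increasing change of time. Taking $\lambda$ itself as the clock, we see that our results cover interpolation in $\lambda$ as well as in the original time. Both appear in [1].

Fix a grid $0=t_0<\dots<t_M=T$, and put $h_i=t_{i+1}-t_i$ and $h=\max_i h_i$. The following assumption spells out the regularity conditions for a given order $p\ge1$.

**Assumption 3.1.**

- **(a)** $\alpha$ and $\sigma$ are smooth and positive on $[0,T]$, and $\dot\lambda>0$. The function $\tau$ is measurable, and $\varepsilon=\sup|\tau|\le\bar\tau$ for an arbitrary fixed $\bar\tau$.
- **(b)** $f$ is Lipschitz in $x$, uniformly in $t$. It is of class $C^{\max(p,2)}$, and its derivatives up to that order grow at most polynomially in $x$, uniformly in $t$.
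- **(c)** $X_0$ is independent of $W$ and has finite moments of all orders, as the Gaussian initial value of the sampler does.
- **(d)** $\kappa^{-1}\le h_{i+1}/h_i\le\kappa$ for a fixed $\kappa$.

Appendix C compares these conditions with those of [1].

We write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, with the Frobenius norm for matrices. Since $\mathbb E|Y|\le\|Y\|$, our bounds imply strong convergence as defined in [1]. Constants $C$ may depend on $T$, $d$, the schedule, $f$, the law of $X_0$, $\bar\tau$, $\kappa$ and the number of interpolation nodes. They do not otherwise depend on $\tau$ or on the grid.

## 4 Splitting the Model Output along the Diffusion SDE

Let $F_t=f(X_t,t)$, and define
$$\mu(t)=\frac1{\sigma_t}\exp\int_0^t\tau^2\dot\lambda\,dr,\qquad w=(1+\tau^2)\dot\lambda\alpha\mu .$$
The functions $\mu$, $1/\mu$ and $w$ are bounded by $C$. Since $\dot\mu=(\tau^2\dot\lambda-\dot\sigma/\sigma)\mu$ almost everywhere, the product rule gives $d(\mu X)=wF\,dt+\mu\tau g\,dW$. With $\mu_i=\mu(t_i)$, this is the exponential integrator form used in [1]:
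$$\mu_{i+1}X_{t_{i+1}}=\mu_iX_{t_i}+\int_{t_i}^{t_{i+1}}wF\,dt+N_i,\qquad N_i=\int_{t_i}^{t_{i+1}}\mu\tau g\,dW. \tag{2}$$
The solver samples $N_i$ exactly and approximates the integral of $wF$. The next proposition contains all that we need to know about $F$.

**Proposition 4.1 (Splitting).** *Under Assumption 3.1, let $Z$ solve the diffusion ODE $\dot Z_t=v(Z_t,t)$ with $Z_0=X_0$. Put $H_t=f(Z_t,t)$ and $G=F-H$. Then, for all $t\in[0,T]$:*

1. *$H$ has $C^p$ paths, and $\|H^{(k)}_t\|\le C$ for $k\le p$.*
2. *$G_t=\int_0^ta_r\,dr+\int_0^tb_r\,dW_r$, with adapted coefficients satisfying $\|a_t\|+\|b_t\|\le C\varepsilon$.*

We prove this in Appendix A.

## 5 Strong Convergence of *SA-Solver*

Given a set of nodes $t_j$ for step $i$, let $\ell_{ij}$ be their Lagrange basis polynomials. The Adams weights are
$$\beta_{ij}=\int_{t_i}^{t_{i+1}}w(t)\,\ell_{ij}(t)\,dt .$$
The schemes below are those of [1, Eqs. (14) and (17)] multiplied by $\mu_{i+1}$. Indeed, $\beta_{ij}/\mu_{i+1}$ is the coefficient $b_j$ of [1]. Also, $N_i/\mu_{i+1}$ is a centered Gaussian with covariance
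$$\sigma_{t_{i+1}}^2\Big(1-e^{-2\int_{t_i}^{t_{i+1}}\tau^2\dot\lambda\,dt}\Big)I,$$
which is the noise term $\tilde\sigma_i\xi$ of [1], coupled to $W$ in the same way.

Each scheme runs for $i\ge m$, where $m$ is large enough for all its nodes to exist. The values with indices $j\le m$ are given, and $\delta$ denotes their largest $L^2$ error. The analysis in [1] disregards starting errors, which corresponds to $\delta=0$.

### 5.1 SA-Predictor

The $s$-step predictor uses the nodes $t_{i-s+1},\dots,t_i$:
$$\mu_{i+1}x_{i+1}=\mu_ix_i+\sum_{j=i-s+1}^{i}\beta_{ij}f(x_j,t_j)+N_i. \tag{3}$$

**Theorem 5.1 (Predictor; [1, Theorem 5.1]).** *Under Assumption 3.1 with $p=s$, the scheme (3) satisfies*
$$\max_{n\le M}\|X_{t_n}-x_n\|\le C(\delta+\varepsilon h+h^s).$$

The proof is in Appendix B.3.

### 5.2 SA-Corrector

The $\hat s$-step corrector uses the nodes $t_{i-\hat s+1},\dots,t_{i+1}$, whose weights we call $\hat\beta_{ij}$. Together with an $s$-step prediction $\tilde x_{i+1}$, it reads
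$$\mu_{i+1}\tilde x_{i+1}=\mu_ix_i+\sum_{j=i-s+1}^{i}\beta_{ij}f(x_j^*,t_j)+N_i, \tag{4}$$
$$\mu_{i+1}x_{i+1}=\mu_ix_i+\sum_{j=i-\hat s+1}^{i+1}\hat\beta_{ij}f(x_j^*,t_j)+N_i. \tag{5}$$
Each occurrence of $x_j^*$ stands for either $x_j$ or $\tilde x_j$, according to any fixed rule. This includes the three versions that occur in [1]:

- Its Eq. (17) uses the prediction at the new node only.
- Its Algorithm 1 uses stored predictions at all nodes.
- Its Appendix B analyzes the implicit version, in which $x_j^*=x_j$ throughout.

**Theorem 5.2 (Corrector; [1, Theorem 5.2]).** *Under Assumption 3.1 with $p=\hat s+1$, there is $h_*>0$, depending on the same data as $C$, such that for $h\le h_*$ the scheme (4)–(5) is well defined and*
$$\max_{n\le M}\|X_{t_n}-x_n\|\le C\big(\delta+\varepsilon h+h^{\min(s,\hat s)+1}\big).$$
*In particular, the error is at most $C(\delta+\varepsilon h+h^{\hat s+1})$ whenever $s\ge\hat s$, and always for the implicit version.*

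The proof is in Appendix B.4.

### 5.3 Connection with the original proof

| Task | In [1] | Here |
|---|---|---|
| Reach order $p$ along a rough path | $p$ rounds of Itô expansion (Lemmas B.11–B.13) and identities for iterated integrals (Lemma B.10) | Taylor's theorem along the ODE |
| Bound the noise terms | New terms at each round, estimated by a cited bound on multiple Wiener integrals (Lemma B.9) | One Itô formula for $f$ and one kernel bound, for every $p$ |
| Pass from local to global error | A cited mean-square stability theorem (Theorem B.6) | A telescoping sum and Gronwall's inequality |

No result of [1] or [3] enters our proof. All stochastic cancellation takes place in a sum that involves only the exact solution. The numerical iterates are handled by the triangle inequality alone.

## 6 Conclusions

The two terms in the error of *SA-Solver* have separate sources. The term $h^p$ is the interpolation error along the diffusion ODE. The term $\varepsilon h$ is the first-order quadrature error of the difference between the model outputs along the SDE and the ODE. Separating them at the start gives one short argument for all orders.

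Like the original theorems, our bounds measure discretization error for a given model, with constants that depend on its regularity. They do not indicate how to choose $\tau$, and any loss from a low-order warm-up remains in $\delta$.

## Appendix A. Proof of Proposition 4.1

The fields $u$ and $v$ are Lipschitz with linear growth, uniformly in $t$. The integral $\int_0^t\tau g\,dW$ is a centered Gaussian with variance at most $C\varepsilon^2$. Hence $X$ and $Z$ exist, and Gronwall's inequality bounds each of their moments uniformly in $t$ and $\tau$. Next,
$$X_t-Z_t=\int_0^t\big[v(X_r,r)-v(Z_r,r)\big]dr+\int_0^t\tau^2u(X_r,r)\,dr+\int_0^t\tau g\,dW .$$
Since $\tau^2\le\bar\tau\varepsilon$, the last two terms have $L^4$ norm at most $C\varepsilon$. Gronwall's inequality gives
$$\|X_t-Z_t\|_{L^4}\le C\varepsilon. \tag{6}$$

Let $D=\partial_t+v\cdot\nabla$, which does not involve $\tau$. By Assumption 3.1(a) and (b), the functions $D^kf$ for $k\le p$ and $\nabla Df$ grow at most polynomially. The chain rule gives $H_t^{(k)}=(D^kf)(Z_t,t)$, which proves part 1.

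We have $G_0=0$, and Itô's formula gives $dG=a\,dt+b\,dW$ with
$$a_t=Df(X_t,t)-Df(Z_t,t)+\tau^2\big(u\cdot\nabla f+\tfrac12g^2\Delta f\big)(X_t,t),\qquad b_t=\tau g\,\nabla f(X_t,t).$$
By the mean value inequality, the first difference is at most $C(1+|X_t|+|Z_t|)^c\,|X_t-Z_t|$ for some $c$. Its $L^2$ norm is at most $C\varepsilon$ by Hölder's inequality and (6). Each remaining term is $\tau$ or $\tau^2$ times a variable bounded in $L^2$. This proves part 2. ∎

## Appendix B. Proofs for *SA-Solver*

### B.1 Preliminary

Consider either Adams rule, with $q$ nodes per step. Its remainder on a function $\phi$ is
$$R_i\phi=\int_{t_i}^{t_{i+1}}w\phi\,dt-\sum_j\beta_{ij}\phi(t_j).$$
Let $J_i$ be the smallest interval containing $[t_i,t_{i+1}]$ and the nodes of step $i$. Lagrange interpolation reproduces polynomials of degree less than $q$, so $R_i\phi=0$ whenever $\phi$ is such a polynomial on $J_i$.

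The interval $J_i$ consists of at most $q$ consecutive steps, which have comparable lengths by Assumption 3.1(d). Every factor $(t-t_l)/(t_j-t_l)$ of $\ell_{ij}$ is therefore bounded on $J_i$, and
$$\sum_j|\beta_{ij}|\le Ch_i,\qquad |R_i\phi|\le Ch_i\sup_{J_i}|\phi|. \tag{7}$$

We use the discrete Gronwall inequality in this form: if nonnegative numbers satisfy $E_n\le A+\sum_{j<n}c_jE_j$ for all $n$, then $E_n\le A\exp\sum_{j<n}c_j$.

### B.2 The quadrature lemma

**Lemma B.1.** *For any set $S$ of steps and any $1\le k\le\min(p,q)$,*
$$\Big\|\sum_{i\in S}R_iF\Big\|\le C\Big(\varepsilon h+h^k\sum_{i\in S}h_i\Big).$$

*Proof.* Write $F=H+G$ as in Proposition 4.1.

*The smooth part.* Subtract from $H$ its Taylor polynomial of degree $k-1$ at the left end of $J_i$. The integral form of the remainder and (7) give
$$|R_iH|\le Ch_i\,h^{k-1}\int_{J_i}|H_t^{(k)}|\,dt .$$
Thus $\|R_iH\|\le Ch_ih^k$, and we sum over $i\in S$.

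*The small part.* Let $\chi_r(t)=\mathbf 1_{\{t>r\}}$, so that $G_t=\int_0^T\chi_r(t)\,dG_r$. Applying $R_i$ in the variable $t$ and summing gives
$$\sum_{i\in S}R_iG=\int_0^TK(r)\,dG_r,\qquad K(r)=\sum_{i\in S}R_i\chi_r. \tag{8}$$
For the point evaluations in $R_i$, this is linearity. For the integral term, it is integration by parts against the deterministic Lipschitz function $r\mapsto\int_{t_i}^{t_{i+1}}w\chi_r\,dt$. There are no boundary terms, because this function vanishes at $T$ and $G_0=0$.

If $r\notin J_i$, then $\chi_r$ is constant on $J_i$, so $R_i\chi_r=0$. Each $r$ lies in at most $q+1$ of the intervals $J_i$, and (7) therefore gives $|K(r)|\le Ch$. Since $K$ is deterministic, Minkowski's inequality and the Itô isometry yield
$$\Big\|\int_0^TK\,dG\Big\|\le\int_0^T|K(r)|\,\|a_r\|\,dr+\Big(\int_0^TK(r)^2\|b_r\|^2dr\Big)^{1/2}\le C\varepsilon h. \qquad∎$$

### B.3 Proof of Theorem 5.1

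Put $e_n=X_{t_n}-x_n$. Subtract (3) from (2) and sum over $i$. The noise terms cancel, leaving
$$\mu_ne_n=\mu_me_m+\sum_{i=m}^{n-1}R_iF+\sum_{i=m}^{n-1}\sum_j\beta_{ij}\big[f(X_{t_j},t_j)-f(x_j,t_j)\big]. \tag{9}$$
Let $E_n=\max_{j\le n}\|e_j\|$. Apply Lemma B.1 with $k=s$ to the first sum. Apply (7) and the Lipschitz condition to the second. The resulting bound is nondecreasing in $n$, so
$$E_n\le C(\delta+\varepsilon h+h^s)+C\sum_{i=m}^{n-1}h_iE_i .$$
Since $\sum_ih_i\le T$, the discrete Gronwall inequality proves the theorem. ∎

### B.4 Proof of Theorem 5.2

If (5) is implicit, then by (7) it is the fixed point equation of a contraction for small $h$. In every version the iterates therefore exist and lie in $L^2$. Put $\tilde e_n=X_{t_n}-\tilde x_n$ and
$$E_n=\max_{j\le n}\max\{\|e_j\|,\|\tilde e_j\|\},\qquad \eta=\delta+\varepsilon h+h^{\min(s,\hat s)+1}.$$

Identity (9) holds for (5), with the corrector's weights and remainders and with $x_j^*$ as the argument of $f$. Lemma B.1 with $k=\hat s+1$ gives, for $n\ge m$,
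$$\|e_n\|\le C\eta+C\sum_{i=m}^{n-1}h_iE_{i+1}.$$
For $n>m$, subtract the single step (4) from (2). Lemma B.1 with $S=\{n-1\}$ and $k=\min(s,\hat s)$ gives
$$\|\tilde e_n\|\le C\|e_{n-1}\|+C\eta+Ch_{n-1}E_{n-1}.$$
Together these imply, for some constant $C_1$,
$$E_n\le C_1\eta+C_1\sum_{i=m}^{n-1}h_iE_{i+1}.$$
If $C_1h\le\frac12$, the last term of the sum can be absorbed on the left. The discrete Gronwall inequality then gives $E_M\le2C_1e^{2C_1T}\eta$.

The implicit version never uses $\tilde x$. For it we may take $s=\hat s$ and $\tilde x_j=x_j$ for $j\le m$, which gives the last claim. ∎

## Appendix C. Details on the Assumptions

The theorems in [1] are stated under "mild regularity conditions". This appendix checks that we have not weakened them by making the conditions explicit. It is not needed for the proofs above.

**Schedule.** The proof in [1] uses the estimate $b_j=O(h)$. This requires the integration to stop at a positive noise level, as in Assumption 3.1(a). If $\sigma_T=0$, the last coefficient of the one-step predictor equals $\alpha_T$ for every $h$.

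**Step ratios.** Some condition like 3.1(d) is implicit in the same estimate, and the theorem is false without one. Take $s=2$, $\tau\equiv1$, $f(x,t)=x$ and exact values $x_0,x_1$. Then
$$\mu_2e_2=\int_{t_1}^{t_2}w(t)(X_t-X_{t_1})\,dt-\frac{X_{t_1}-X_0}{t_1}\int_{t_1}^{t_2}w(t)(t-t_1)\,dt .$$
Let $t_1\to0$ with $t_2-t_1=h$ fixed. The first term stays bounded in $L^2$, while the second has norm of order $h^2t_1^{-1/2}$.

**Order of the predictor.** The proof in [1] treats only the implicit corrector, for which Theorem 5.2 has no condition on $s$. For the explicit versions, $s\ge\hat s$ is the usual requirement for a predictor-corrector pair, already for ODEs. It holds for all the pairs used in [1], namely $(s,\hat s)=(1,1)$, $(2,1)$ and $(3,3)$.

**Growth and moments.** Assumptions B.4 and B.5 of [1] ask for a Lipschitz model whose derivatives grow linearly. Assumption 3.1(b) allows polynomial growth, and 3.1(c) holds for the sampler's Gaussian start.

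One can also read Assumption B.4 as a condition on the composite functions that appear in the expansion of [1], namely
$$\phi_k=\big(\partial_t+(v+\tau^2u)\cdot\nabla\big)^kf .$$
On that reading, $\phi_k$ has linear growth for $k\le p$. For $k<p$ it is also $C^2$ in $x$ and $C^1$ in $t$, with $\nabla\phi_k$ and $\Delta\phi_k$ of linear growth. Both theorems hold for Lipschitz $f$ under these hypotheses too, and then $X_0\in L^2$ suffices.

To see this, note that Appendix B uses only the existence of a splitting with the two properties in Proposition 4.1. Let $\mathcal I$ denote integration in time from $0$, and put $\Phi_k(t)=\phi_k(X_t,t)$. For $k<p$, Itô's formula gives
$$\Phi_k=\Phi_k(0)+\mathcal I\Phi_{k+1}+G_k,$$
where $G_k$ starts at zero and has coefficients $\frac12\tau^2g^2\Delta\phi_k$ and $\tau g\nabla\phi_k$. Both have $L^2$ norm at most $C\varepsilon$. Substituting these identities into one another gives $F=H+G$ with
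$$H_t=\sum_{k<p}\Phi_k(0)\frac{t^k}{k!}+(\mathcal I^p\Phi_p)(t),\qquad G=\sum_{k<p}\mathcal I^kG_k .$$
This pair satisfies both bounds of Proposition 4.1. Here $H^{(p-1)}$ is absolutely continuous, which is all that the Taylor remainder in Lemma B.1 requires.
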